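# The price of k-Testable skeletons in binary grammars of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

García's algorithm identifies a context-free language from unlabelled derivation trees (skeletons) when these form a $k$-Testable set in the Strict sense ($k$-TS). García asked which languages have grammars of this kind. We answer the question for binary grammars of dimension (Strahler number) at most $d$, the case $d=1$ being that of linear grammars. For fixed $d,j\ge1$, such a grammar with $n$ nonterminals has an equivalent binary grammar of dimension at most $d+j$ whose skeletons are $k$-TS with $k=O((\log n)^{1/(j+1)})$, and this is optimal in the worst case. For $j=0$ an equivalent grammar may not exist, and we characterize the languages for which it does. Its existence is a $\Sigma^0_2$-complete problem, and when it exists no computable function of $n$ bounds the least $k$.

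## I. INTRODUCTION

The algorithm of [7] computes the smallest $k$-TS tree set containing a sample, and so can infer context-free grammars from skeletons. That paper ends by asking which languages are generated by grammars with $k$-TS skeletons.

The answer depends on which trees are admitted. We use binary trees, so that nonterminals cannot be spelled out by arities or by unary chains. We also control the *dimension*, a standard measure of the branching of derivations [5]. Dimension 1 gives the linear languages, and bounded dimension gives the languages of finite index.

Fix $d\ge1$ and take a binary grammar with $n$ nonterminals and dimension at most $d$. We look for a $k$-TS set of binary skeletons that yields the same language and has dimension at most $d+j$.

- For fixed $j\ge1$ such a set always exists, and the worst-case value of the least $k$ is $\Theta((\log n)^{1/(j+1)})$ (Section IV).
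- For $j=0$ it exists exactly when, in some binary grammar of dimension at most $d$ for the language, every long one-sided path determines one of its own nonterminals. This fails for some languages, for every $d$ (Section V).
- For $j=0$ existence is $\Sigma^0_2$-complete, and the least $k$ has no computable bound (Section VI).

The closest earlier work is that of Crespi Reghizzi and San Pietro [2], [3]. They obtain every regular word or tree language as a projection of a $k$-TS language over an alphabet of twice the size, by writing states along paths in a self-synchronizing code. We borrow that idea. A skeleton has no spare label, however, so the code has to be written in its shape. In linear trees this amounts to changing the synchronization of a rational relation, in the sense of [6]. The lower bounds use Ogden's marking argument [10] and Hartmanis's method of valid computations [8], [9].

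## II. PRELIMINARIES AND NOTATION

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. A *skeleton* is a letter or a term $\sigma(s,t)$ with $s,t$ skeletons. We write $t/x$ for the subtree at node $x$ and $yd(t)$ for the yield.

A leaf has *dimension* 0. The dimension of $\sigma(s,t)$ is $\dim s+1$ if $\dim s=\dim t$, and $\max(\dim s,\dim t)$ otherwise. It is nondecreasing in $\dim s$ and $\dim t$. Taking subtrees, truncating, and deleting leaves (contracting unary nodes) do not increase the dimension. A node with two incomparable descendants of dimension at least $\delta$ has dimension at least $\delta+1$.

A *binary grammar* has productions $A\to YZ$, where $Y,Z$ are nonterminals or letters, and a set of axioms, which may include letters. Relabelling the inner nodes of a derivation tree by $\sigma$ gives its skeleton. The grammar has dimension at most $d$ if all its derivation trees do. We write $L(A)$ for the words derived from $A$. All languages generated are $\lambda$-free.

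Let $r_k(t)$ consist of the nodes of $t$ of depth less than $k$. For $k\ge2$ and a set $X$ of skeletons, $T_k(X)$ is the set of skeletons $z$ such that:

- $r_{k-1}(z)=r_{k-1}(s)$ for some $s\in X$;
- for every subtree $z'$ of $z$, $r_k(z')=r_k(s')$ for some subtree $s'$ of a member of $X$.

This restates the three tests of [7]. A set $T$ is $k$-TS if $T=T_k(T)$. The set $T_k(X)$ is the smallest $k$-TS set containing $X$, and the algorithm of [7] converges to it on any enumeration of $X$.

We use two properties of a $k$-TS set $T$. First, $T$ is the skeleton set of a binary grammar in whose derivation trees each node $x$ is labelled $r_{k-1}(t/x)$. This is the automaton of [7, Theorem V.1] read as a grammar. Second, and consequently, $T$ has the *exchange property*: if $s,s'\in T$ and $r_{k-1}(s/x)=r_{k-1}(s'/x')$, then replacing $s/x$ by $s'/x'$ gives a member of $T$.

We denote by $\mathrm{Dim}_d$ the languages of binary grammars of dimension at most $d$. We denote by $\mathrm{TS}_d$ the languages of those among these grammars whose skeleton set is $k$-TS for some $k$.

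A *step* is a node with exactly one leaf child. Its *direction* is 0 if that leaf is on the left and 1 otherwise. A *chain* is a downward path of steps, and a *comb* is a chain of constant direction. A tree of dimension 1 is *linear*: it is a chain followed by a node with two leaves. Permuting the directions of a chain, while keeping the order of the letters on each side, preserves the yield.

**Example 1.** Let $t$ be linear. The trees $\sigma(a,\sigma(t,b))$ and $\sigma(\sigma(a,t),b)$ are linear and have the same yield, so the choice between them stores one bit. The comb $\sigma(a,\sigma(b,t))$ can be rebracketed as $\sigma(\sigma(a,b),t)$, but this tree has dimension 2. □

## III. ANCHORS AND CLUSTERS

Let $X$ be a set of skeletons. In each of them, let some nodes, including the root, be called *anchors*. Each anchor has a label, and each label has an associated set of skeletons. A position of a pattern $p=r_H(s/v)$ is *certified* if it is an anchor, with one and the same label, at every occurrence of $p$ in $X$. Consider two conditions.

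**(C1)** Let $v$ be an anchor of $s\in X$. If the subtrees at the nearest anchors strictly below $v$ (if any) are replaced by arbitrary members of their sets, then $s/v$ becomes a member of the set of $v$.

**(C2)** In every pattern $r_H(s/v)$ with $s\in X$, every path from the root to a $\sigma$ at depth $H-1$ contains a certified position.

**Lemma III.1.** Under (C1) and (C2), every tree of $T_{2H}(X)$ belongs to the set of the root of some member of $X$.

*Proof.* Call a replacement *admissible* if it replaces the subtrees at incomparable anchors by members of their sets. By (C1) and induction, the subtree at an anchor belongs to its set, and still does after any admissible replacement.

Let $Cut(p)$ be the set of topmost certified positions of $p$. By (C2), two trees with pattern $p$ agree outside the subtrees at $Cut(p)$.

Let $z\in T_{2H}(X)$. We show by induction on its subtrees $z'$ that, for $x\in Cut(r_H(z'))$, the tree $z'/x$ belongs to the set of the certified label.

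Choose a subtree $s'$ of a member of $X$ with $r_{2H}(s')=r_{2H}(z')$. At each node $y$ of depth $H$ we have $r_H(s'/y)=r_H(z'/y)$. By the induction hypothesis for the trees $z'/y$, the tree $z'$ arises from $s'$ by an admissible replacement at depths at least $H$. The position $x$ has depth less than $H$ and is an anchor of $s'$ with the certified label. This proves the claim.

Finally, $r_H(z)=r_H(s)$ for some $s\in X$. By the claim, $z$ arises from $s$ by an admissible replacement. □

Both of our constructions rebuild derivation trees in the same way. Fix a binary grammar $G$ of dimension at most $d$, and integers $j\ge0$ and $\Lambda\ge6$. A node of a derivation tree $t$ is *large* if it has at least $\Lambda$ leaves. If $j\ge1$, all large nodes are *active*. If $j=0$, only the large nodes of dimension at least 2 are active. Thus large inactive subtrees occur only for $j=0$, and they are linear.

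**Clusters.** Let $v$ be active, and start with $w=v$. While $w$ has exactly one active child and fewer than $\Lambda$ leaves of $t/v$ lie outside $t/w$, move $w$ to that child. The *cluster* of $v$ is then of one of three types.

- (a) At least $\Lambda$ leaves lie outside $t/w$. The *core* is $t/w$, and a new cluster starts at $w$.
- (b) Fewer do, and $w$ has two active children. The core is $t/w$, and new clusters start at both children.
- (c) Fewer do, and $w$ has no active child. There is no core.

Consider the inactive children of the nodes passed, and in type (c) those of $w$. The number of large ones is at most one in type (a), zero in type (b), and at most two in type (c). If such a child has at least $\Lambda+2$ leaves, the subtree below its first $\Lambda$ steps is called a *remainder*.

The leaves of $t/v$ outside the core and the remainders form at most three maximal intervals, called *runs*. They contain fewer than $4\Lambda$ letters in all. In types (a) and (c) they contain at least $\Lambda$ letters, so the longest run has at least $\Lambda/3$.

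In type (b), one child of $w$ has smaller dimension than $w$. Hence:

$(*)$ From any active cluster root, some descending sequence of at most $d$ clusters ends in a cluster of type (a) or (c).

The decomposition starts at the root of $t$. If the root is large but inactive, all of $t$ is a remainder. If it is not large, $t$ is treated as a cluster of type (c) with one run, which may be short.

**Rebuilding.** Cut each run into *pieces*, and give each piece a shape of dimension at most $\max(j,1)$. For $j=0$ each run is a single piece.

Start from the rebuilt core, which in type (b) is $\sigma$ applied to the two rebuilt children. In type (c), start from the first piece of the longest run. Attach the other pieces and the remainders one at a time, first those on the left and then those on the right, preserving the yield. The new nodes, including that $\sigma$ in type (b), are the *joins* of the cluster. They form a path.

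Inside a remainder we may permute the directions within disjoint chains, called *segments*.

The anchors are the cluster roots and the inner nodes of remainders, except for the nodes of a segment other than its first. Each anchor spans the same leaves as a node of $t$. If that node has symbol $A$ and dimension $\delta$, the anchor gets the label $(A,\delta)$, with the set
$$\{z \mid yd(z)\in L(A),\ \dim z\le\delta+j\}.$$
Let $X$ be the set of all rebuilt derivation trees.

**Lemma III.2.** If $X$ satisfies (C2), then $T_{2H}(X)$ has yield $L(G)$ and all its trees have dimension at most $d+j$.

*Proof.* We check (C1). Between an anchor labelled $(A,\delta)$ and the nearest anchors below it, rebuilding preserves the sentential form. Hence the yield stays in $L(A)$.

In a remainder we have $j=0$ and $\delta=1$, and attaching leaves to a tree of dimension at most 1 preserves this bound.

In a cluster, the core has dimension at most $\dim(t/w)+j\le\delta+j$ after the replacement. Pieces and replaced remainders have dimension at most $\max(j,1)$, which is less than $\delta+j$. So attaching them preserves the bound $\delta+j$. The strict inequality can fail only when all of $t$ is a single piece, and then the bound is immediate.

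Lemma III.1 now gives the bound on the dimension and $yd(T_{2H}(X))\subseteq L(G)$. Equality follows from $yd(X)=L(G)$. □

## IV. SMALLEST k WHEN THE DIMENSION MAY GROW

**Theorem IV.1.** Fix $d,j\ge1$. For every binary grammar $G$ with $n\ge2$ nonterminals and dimension at most $d$, there is a $k$-TS set with yield $L(G)$, dimension at most $d+j$, and $k=O((\log n)^{1/(j+1)})$.

*Proof.* Let $\kappa\ge2$. A shape of level 1 is a linear tree with $\kappa+2$ leaves, and there are $2^\kappa$ of these. A shape of level $i+1$ is the left-associated product of $\kappa$ shapes of level $i$.

A shape of level $j$ has $P=(\kappa+2)\kappa^{j-1}$ leaves, dimension at most $j$ and depth $O(\kappa)$, and it encodes $\kappa^j$ bits. Deleting leaves gives shapes of every smaller size with the same bounds on dimension and depth.

Take $\Lambda=3(\kappa+1)P$. Cut each run into *full* pieces of $P$ letters, followed by at most one shorter piece, and use the shapes above. Each cluster then has $O(\kappa)$ joins. Every join has more than $P$ leaves, so the subtrees with exactly $P$ leaves are precisely the full pieces.

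In each active cluster of type (a) or (c), the longest run has at least $\kappa+1$ full pieces. Those numbered $2,\dots,\kappa+1$ hang on the same side of $\kappa$ consecutive joins. Reserve one bit of every full piece as a flag, and set it only in the topmost of these $\kappa$ pieces.

In their other $\kappa(\kappa^j-1)$ bits, write a message. It gives the distances to the $d$ nearest anchors above the flagged piece (or all of them, if there are fewer), together with their labels. This takes $O(\log n+\log\kappa)$ bits, so some $\kappa=O((\log n)^{1/(j+1)})$ suffices.

Take $H$ to be a large enough constant multiple of $\kappa$. Pieces have depth $O(\kappa)$, so a path as in (C2) reaches an active cluster root within $O(\kappa)$ edges. By $(*)$, a message naming this anchor lies within $O(\kappa)$ further levels, and hence inside the pattern.

At any occurrence of the pattern in $X$, the flagged subtree with $P$ leaves is a flagged full piece. It therefore begins a message, which is the same message. So the position is certified, and Lemma III.2 applies. □

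For the lower bounds we need languages that use up the available dimension. Call $(f,\bar f)$ a *bracket pair* of a language if, in each word, the letters $f$ form one interval and the letters $\bar f$ form a later interval of the same length. An *$f$-node* is a node whose yield begins with $f$ and ends with $\bar f$.

For a language $K$ with bracket pair $(f,\bar f)$, put $N_1(K)=K$ and
$$N_{d+1}(K)=\{g^m\,x\,x'\,\bar g^m \mid m\ge1,\ x\in N_d(K),\ x'\in N_d(K)'\}.$$
Here $g,\bar g$ are new letters, and $N_d(K)'$ is a copy over a disjoint alphabet. A word of $N_d(K)$ has $2^{d-1}$ *components*, each from its own copy of $K$.

A grammar of dimension 1 for $K$ with $n$ nonterminals gives one of dimension $d$ for $N_d(K)$ with $O(2^dn)$ nonterminals. In it, the letters $g$ and $\bar g$ are produced by alternating steps.

**Lemma IV.2.** Let a binary grammar with $q$ nonterminals generate $N_d(K)$. Let $t$ be a derivation tree in which every bracket pair under consideration, including all copies of $(f,\bar f)$ and $(g,\bar g)$, occurs at least $2^{q+1}$ times. Then:

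a) For each of these pairs $(e,\bar e)$, the tree $t$ has an $e$-node.

b) Some component has an $f$-node of dimension at most $\dim t-d+1$.

*Proof.*

a) Descend from the root, always taking a child with the most letters $e$. The count at most halves at each edge. So two nodes of this path have the same nonterminal and different counts. Write their yields as $xzy$ and $z$.

The language contains the word obtained by putting $x^2zy^2$ in place of $xzy$. As $xy$ contains $e$, it must also contain $\bar e$. If $x$ or $y$ contained one of these two letters together with a different letter, squaring it would break an interval. Hence $x\in e^+$ and $y\in\bar e^+$.

b) A $g$-node spans both words that its brackets enclose, so the nodes found in these two words are incomparable descendants of it. By induction on $d$, if every component has an $f$-node of dimension at least $\delta$, then $\dim t\ge\delta+d-1$. □

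**Theorem IV.3.** Fix $d,j\ge1$ and let $K_n=\{f^ma^n\bar f^m\mid m\ge1\}$. The language $N_d(K_n)$ has a binary grammar of dimension $d$ with $O(n)$ nonterminals. Every $k$-TS set of dimension at most $d+j$ that yields it has $k=\Omega((\log n)^{1/(j+1)})$.

*Proof.* The first statement was noted above. For the second, observe that a binary tree of depth at most $D$ and dimension at most $\delta$ has at most $(D+1)^\delta$ leaves. This follows by induction, since one child has smaller dimension and $D^\delta+D^{\delta-1}\le(D+1)^\delta$.

By Lemma IV.2, some tree of the set has a subtree $z$ of dimension at most $j+1$ that contains the $n$ letters $a$ of a component. Each pattern $r_{k-1}(z/x)$ has at most $k^{j+1}$ leaves. The alphabet is fixed, so the number $Q$ of these patterns is $2^{O(k^{j+1})}$.

By the exchange property, nested nodes with different numbers of $a$'s have different patterns. Deleting all other leaves from $z$ therefore leaves a tree of depth less than $Q$ and dimension at most $j+1$. Thus $n\le Q^{j+1}$, which gives the bound. □

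## V. CHARACTERIZATION WHEN THE DIMENSION IS KEPT

The *inscription* of a comb consists of its direction and its sequence of letters. A grammar is *comb-determined* with length $h\ge1$ if every inscription of length $h$ has an index $i\le h$ with the following property: in all derivation trees, the $i$-th nodes of all combs with that inscription carry the same nonterminal.

For words, strict local testability is equivalent to an exchange property at all long factors [4]. The next theorem shows that, when the skeletons may be rebuilt, only the combs matter.

**Theorem V.1.** Let $d\ge1$. A language belongs to $\mathrm{TS}_d$ iff it has a comb-determined binary grammar of dimension at most $d$. For fixed $d$, a grammar with $n\ge2$ nonterminals and length $h$ gives $k=O(h\log n)$.

*Proof.* A comb of length $k-1$ determines $r_{k-1}$ at its first node. So the grammar of a $k$-TS set described in Section II is comb-determined.

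For the converse we use Section III with $j=0$.

*Markers.* The *message* of a node lists, for the node and its $4d$ nearest ancestors, the label of each one that is an anchor and a blank for each other one. Encode messages by words of $B=O(\log n)$ bits. Put
$$\ell=2B+5,\qquad M=\ell(h+1),\qquad \Lambda=3(M+2).$$

A word of $M$ directions is *rich* if it contains each direction at least $\ell$ times. A word of length $M$ that is not rich contains $h$ consecutive equal directions. A *marker* is a rich word of the form
$$0100\;c(\beta)\;0^i1^{i'}\qquad(i,i'\ge2,\ \beta\in\{0,1\}^B),$$
where $c(0)=0011$ and $c(1)=1100$. Every rich word can be permuted into a marker with any prescribed $\beta$.

A marker ends in $11$, and contains $010$ at its beginning and nowhere else. Hence two occurrences of markers that overlap must coincide.

*Construction.* Pieces are given linear shapes, or are single leaves. A piece with at least $M+2$ letters begins with a marker and continues with direction 0. A shorter piece uses only direction 0.

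Scan each remainder from the top. If the next $M$ steps exist and are rich, make them a segment, permute them into a marker, and continue after them. Otherwise advance by one step. Thus $M$ consecutive steps of a remainder that meet no segment are never rich.

Every marker written carries the message of its first node. The positions and labels of anchors do not depend on the messages, so this is well defined.

*Chains in the rebuilt trees.* A cluster has at most four joins. If it has any, one of them is not a step: the join attaching the longest run in type (a), the root of the core in type (b), and the join attaching a remainder in type (c). So a chain contains at most six joins.

Pieces and remainders are always attached to trees that are not leaves. Therefore a chain cannot enter a remainder from above. It can enter a piece from above only if this is the starting piece of a cluster of type (c), and that piece begins with a marker. Two facts follow.

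1. Every chain of $5\Lambda$ steps lies in a remainder, since pieces have fewer than $4\Lambda$ letters.
2. Every occurrence of a marker along a chain is one that was written. Otherwise it would be disjoint from all written markers. As $M>6$, it would then lie in the all-0 part of a piece or in an untouched part of a remainder, and it would not be rich.

*Condition (C2).* Take $H=6\Lambda+4d$. Within four edges, a path as in (C2) reaches an active cluster root or a node of a remainder.

In the first case, $(*)$ gives a piece within distance $4d$ that begins with a marker. This marker lies inside the pattern, and by Fact 2 it certifies the cluster root.

In the second case, the next $5\Lambda$ nodes of the path form a chain. By Fact 1, this chain lies in a remainder at every occurrence of the pattern. If its first $3M$ steps contain a marker, the first node of that marker is certified by Fact 2.

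Otherwise, at every occurrence, the middle $M$ of these $3M$ steps meet no segment. They are not rich, so they contain a comb of length $h$. This comb stands unchanged in the original derivation tree, and its nodes are anchors with labels of the form $(A,1)$. As the grammar is comb-determined, one of them is certified.

Lemma III.2 now applies with $k=2H=O(h\log n)$. □

**Example 2.** A grammar whose combs have bounded length is trivially comb-determined. So $\mathrm{TS}_1$ contains all $\lambda$-free even linear languages, and hence all $\lambda$-free regular languages [1]. □

The following lemma forces a comb to appear.

**Lemma V.2.** Suppose a component contains the factor $f^ma^Nx\,e^m\bar e^m y\,\bar f^m$, where $(e,\bar e)$ and $(f,\bar f)$ are bracket pairs occurring $m$ times, $|y|\le2$ and $N\ge(2m+3)k$. If the component has an $e$-node and a linear $f$-node, then between these nodes there is a comb of $k$ steps with direction 0 and letter $a$.

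*Proof.* The path from the $f$-node down to the parent of the $e$-node is a chain. Its steps of direction 0 attach, in order, the letters to the left of the $e$-node. At most $2m+2$ steps have direction 1. So the $N$ steps with letter $a$ form at most $2m+3$ combs. □

**Theorem V.3.** For every $d\ge1$, $\ \mathrm{TS}_d\subsetneq\mathrm{Dim}_d\subsetneq\mathrm{TS}_{d+1}$.

*Proof.* The second inclusion is Theorem IV.1. The language $N_{d+1}(\{f^m\bar f^m\mid m\ge1\})$ has a grammar of dimension $d+1$ with bounded combs, so it belongs to $\mathrm{TS}_{d+1}$. By Lemma IV.2 it is not in $\mathrm{Dim}_d$, since an $f$-node is not a leaf.

Now let $K=\{f^ma^{2N}e^{m'}\bar e^{m'}\bar f^m\mid m,m',N\ge1\}$. Then $N_d(K)\in\mathrm{Dim}_d$. Suppose a $k$-TS set of dimension at most $d$ yields it. By Lemmas IV.2 and V.2, one of its trees contains a comb of $k$ letters $a$. The first two nodes of this comb have the same $r_{k-1}$. Replacing the first by the second leaves an odd number of $a$'s, a contradiction. □

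## VI. NO COMPUTABLE BOUND ON k

**Theorem VI.1.** For every $d\ge1$ there is an alphabet over which the following hold for binary grammars $G$ of dimension at most $d$.

a) Deciding whether $L(G)\in\mathrm{TS}_d$ is $\Sigma^0_2$-complete.

b) For $L(G)\in\mathrm{TS}_d$, consider the least $k$ such that $L(G)$ is the yield of a $k$-TS set of dimension at most $d$. No computable function of the number of nonterminals of $G$ bounds this $k$.

The idea is that a long comb hides the state. Information can then cross it only through the position reached at the other end of the word. We build a language in which only three positions are available, and one of them must be used exactly for the computations of a Turing machine.

*Proof.* Finiteness of the language of a Turing machine is $\Sigma^0_2$-complete [11]. We may assume that the machine is deterministic, has one tape, makes at least two moves before accepting, and halts on accepting.

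*Step 1: a rational relation.* Write $C^+$ for the successor of a configuration $C$; their lengths differ by at most one. Let $R$ consist of $(\lambda,\lambda)$ and all pairs
$$(C_0\#C_1\#\cdots C_t\#,\ \ C'\#C_0^+\#\cdots C_{t-1}^+\#)$$
with $C'$ initial and $C_t$ accepting. Encode these words over a two-letter alphabet $\Gamma$ by a code of fixed length. A finite transducer computes $R$. The set $F=\{u\mid(u,u)\in R\}$ consists of $\lambda$ and the accepting computations.

If the machine accepts a finite language, $F$ is finite. Otherwise $F$ is not context-free, as in [8]. Indeed, a finite transduction that keeps the lengths of the first three configurations maps $F$ onto an infinite subset of $\{x^py^qz^r\mid |p-q|,|q-r|\le1\}$. The pumping lemma shows that no such subset is context-free.

*Step 2: a linear language.* Let $K$ consist of the words
$$u\;f^m\,a^N\,p_i\;e^{m'}\bar e^{m'}\;z\,y\;\bar f^m\;w^{rev}\qquad(u,w\in\Gamma^*;\ m,m',N\ge1),$$
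where $p_1,\dots,p_4$ are letters. The triple $(u,w,y)$ must satisfy one of the *outer* conditions:

- (O1) $u=w\in F$ and $y=bc$;
- (O2) $u=w\ne\lambda$ and $y\in\{c,bbc\}$;
- (O3) $u\ne w$ and $y=\lambda$.

Independently, $(i,z)$ must satisfy one of the *inner* conditions:

- (I1) $i\in\{2,3\}$ and $z=\lambda$;
- (I2) $i\in\{3,4\}$ and $z\in\{b,bb\}$;
- (I3) $i\in\{1,2\}$ and $z\in\{bc,bcb\}$.

Let $J(u,w)$ be the set of indices $i$ that are possible when $zy=bc$. The three factorizations of $bc$ give:

| $(u,w)$ | $J(u,w)$ |
|---|---|
| $u\ne w$ | $\{1,2\}$ |
| $u=w\notin F$ | $\{3,4\}$ |
| $u=w=\lambda$ | $\{2,3\}$ |
| $u=w\in F\setminus\{\lambda\}$ | $\{2,3,4\}$ |

Although its definition mentions $F$, the language $K$ is linear. Take a word given by (O1) with $u\neq\lambda$. If $z\ne\lambda$, it is also given by (O2), because
$$b\cdot bc=bb\cdot c,\quad bb\cdot bc=b\cdot bbc,\quad bc\cdot bc=bcb\cdot c,\quad bcb\cdot bc=bc\cdot bbc.$$
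If $z=\lambda$ and $i=3$, it is given by (O2) and (I2).

So we may restrict (O1) to $u=w=\lambda$, provided we add all words with $(u,w)\in R$, $i=2$ and $zy=bc$. Those added words that have $u\ne w$ were already in $K$. The new description is a finite union in which $(u,w)$ ranges over rational relations. It effectively gives a linear grammar for $K$, and hence a binary grammar of dimension $d$ for $N_d(K)$.

*Step 3: if $F$ is finite, then $N_d(K)\in\mathrm{TS}_d$.* Generate $K$ from the outside inwards, following its original definition.

For (O1), list the finitely many pairs. For (O2) and (O3), produce letters of $u$ and $w$ alternately, remembering whether they have differed. In (O3), when one word is exhausted, produce the rest of the other by loops $Z_0\to\gamma Z_0$ or $Z_1\to Z_1\gamma$, with $\gamma\in\Gamma$.

Then produce $f$ and $\bar f$ alternately, and then $y$. All cases now pass to one nonterminal with the loop $A\to aA$. After it come $p_i$ and $z$, and finally $e$ and $\bar e$ alternately.

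The loops at $Z_0$, $Z_1$ and $A$ are the only cycles of constant direction, and no comb meets two of these nonterminals. The same holds for their copies in the grammar for $N_d(K)$. If that grammar has $n$ nonterminals, the middle step of a comb of length $2n+1$ is therefore one of the loops. Its direction and letter identify its nonterminal. So Theorem V.1 applies.

*Step 4: if $N_d(K)\in\mathrm{TS}_d$, then $F$ is context-free.* Let $T$ be a $k$-TS set of dimension at most $d$ with yield $N_d(K)$. Fix $m$ large enough for Lemma IV.2, and put $N=(2m+3)k$ and $\theta=\bar e^m\,bc\,\bar f^m$.

An *entry* is a triple $(u,w,i)$ with $i\in J(u,w)$. Its word is $u f^ma^Np_ie^m\theta\,w^{rev}\in K$. In a given component, let $\pi$ be the pattern $r_{k-1}$ at the first node of a comb of $k$ steps with direction 0 and letter $a$.

Let $\xi$ be a prefix of $\theta$. Say that an entry is *cut at $\xi$* in a component if some tree of $T$ has the word of the entry in that component, and has there a node with pattern $\pi$ and yield in $a^+p_ie^m\xi$.

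In some component, every entry is cut somewhere. Otherwise, choose for each component an entry that is never cut there. Assemble their words into a word of $N_d(K)$ with all bracket exponents equal to $m$. Lemmas IV.2 and V.2, applied to a tree for this word, give a contradiction. Fix such a component from now on.

Suppose $(u,w,i)$ is cut at $\xi$ and $(u',w',i')$ is cut at $\xi'$. By the exchange property, $K$ contains a word
$$u\,f^m\,a^{N'}p_{i'}\,e^m\,\xi'\,(\xi^{-1}\theta)\,w^{rev}.$$
So $\xi$ and $\xi'$ have equally many letters $\bar e$ and equally many letters $\bar f$. Hence at most three prefixes occur as cuts. Moreover,
$$\xi=\xi'\ \Longrightarrow\ i'\in J(u,w).\tag{1}$$

Choose $u_1\ne w_1$ and $u_0\notin F$. Let $(u_1,w_1,1)$ be cut at $\xi_1$, and let $(u_0,u_0,4)$ be cut at $\xi_4$. We apply (1) three times.

- Since $4\notin J(u_1,w_1)$, we have $\xi_1\ne\xi_4$.
- Since $1,4\notin J(\lambda,\lambda)$, the entries $(\lambda,\lambda,2)$ and $(\lambda,\lambda,3)$ are cut at neither $\xi_1$ nor $\xi_4$. So both are cut at the third prefix $\xi_*$.
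- For $u\in F$, the entry $(u,u,2)$ is not cut at $\xi_1$, since $1\notin J(u,u)$. It is not cut at $\xi_4$, since $2\notin J(u_0,u_0)$. So it is cut at $\xi_*$.

Take the trees of $T$, replace one subtree with pattern $\pi$ by a new letter $\diamond$, and form the yields. This is a context-free language: add $\pi\to\diamond$ to the grammar of $T$ and keep the words with exactly one $\diamond$. Keep further only the words in which $\diamond$ is immediately followed by $\xi_*^{-1}\theta$. From each of them, extract the letters of our component's copy of $\Gamma$ that precede $\diamond$. The resulting language $F'$ is context-free.

The third item above gives $F\subseteq F'$. Conversely, take a context that contributes $u$ to $F'$, and let $w^{rev}$ be formed by the letters of the same copy of $\Gamma$ after $\diamond$. Insert in this context the subtrees that cut $(\lambda,\lambda,2)$ and $(\lambda,\lambda,3)$ at $\xi_*$. Both results belong to $T$, so $\{2,3\}\subseteq J(u,w)$. By the table, $u\in F$. Thus $F=F'$.

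*Step 5: conclusion.* We have shown that $N_d(K)\in\mathrm{TS}_d$ iff the machine accepts a finite language. The alphabet depends only on $d$.

For the upper bound in a), note that $L(G)\in\mathrm{TS}_d$ says that there exists a $k$-TS set of dimension at most $d$ whose yield agrees with $L(G)$ on all words. Such a set has a finite description. The bound on its dimension is decidable, since a tree automaton can track dimensions up to $d+1$. So the problem is in $\Sigma^0_2$, which proves a).

For b) we argue as in [9]. A computable bound would leave a computable finite list of candidate sets. The problem would then be a finite disjunction of equivalences of context-free grammars, and so would be in $\Pi^0_1$. This contradicts a). □

## VII. CONCLUSION

Sakakibara [12] showed that every context-free language has a grammar whose skeletons his reversible algorithm identifies. For the algorithm of [7] and binary grammars of bounded dimension, the corresponding statement costs exactly one unit of dimension in the worst case. With that unit, and $d$ fixed, $k=O(\sqrt{\log n})$ suffices and cannot be improved. Without it, there may be no suitable $k$, and when there is one it has no computable bound.

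The lower-bound arguments use the restriction on dimension for only one tree per word. They therefore also apply when the examples given to the algorithm cover the language and have bounded dimension, while its hypotheses are unrestricted.

The grammars built in Step 2 of Theorem VI.1 are ambiguous. We leave open whether membership in $\mathrm{TS}_d$ is decidable when the given grammar is unambiguous.
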